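\documentclass[11pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\er}{\mathbb{R}}
\newcommand{\es}{\mathcal{S}}
\newcommand{\ef}{\mathcal{F}}
\newcommand{\te}{\mathcal{T}}
\newcommand{\be}{\mathcal{B}}
\newcommand{\ga}{\mathcal{A}}

\title{A short proof of the Palczewski--Stettner theorem\\ on growth-optimal portfolios under transaction costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Palczewski and Stettner showed that, in a discrete-time market with Markovian economic factors and fixed plus proportional transaction costs, the average growth rate of wealth is maximized by a Markovian strategy. We give a short proof of their theorem under weaker assumptions. We require that the factors be uniformly ergodic, that the log-returns have bounded conditional first absolute moments, and that the stationary mean of the smallest one-period log-return exceed an explicit bound on the loss from proportional costs. The optimal strategy applies a feedback rule for proportional costs when wealth is above an explicit threshold, and does not trade otherwise. The proof uses value iteration and the law of large numbers. It needs no large deviations, no discounting and no dynamic programming in the wealth variable.
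\end{abstract}

\noindent\textbf{Keywords:} growth rate, fixed and proportional transaction costs, Markovian strategy, value iteration, Bellman inequality

\section{Introduction}

Trends and volatilities of asset prices change with the state of the economy, and it is common to model this state by a Markov process of economic factors (see e.g.\ \cite{BP}). We consider such a market with $d$ assets in discrete time. At each transaction the investor pays a commission proportional to the traded volume and a fixed fee. A strategy $\Pi$ is evaluated by
\begin{equation}\label{eq:J}
J(\Pi)=\liminf_{T\to\infty}\frac1T\,\ee\ln X_-(T),
\end{equation}
where $X_-(T)$ is its wealth at time $T$ before trading. This criterion originates with Kelly \cite{Kelly}; see \cite{AC} for markets without costs. Long-run problems with proportional costs are studied in \cite{GV}, \cite{JS}, \cite{PiS}, \cite{Stettner}. A fixed fee brings two further difficulties: wealth becomes a state variable, and the controlled transition operator is discontinuous.

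Palczewski and Stettner \cite[Theorem 5.1]{PS}, continuing \cite{PS07}, proved under six assumptions (recalled in Section \ref{sec:ass}) that the optimal value of \eqref{eq:J} does not depend on the initial state and is attained by a stationary Markovian strategy. They solve discounted impulse control problems with and without the fee and compare them by Donsker--Varadhan large deviations estimates. They then extend the vanishing discount method of Sch\"al \cite{Schal} to discontinuous transition operators, which yields a Bellman inequality involving wealth. We are not aware of a later simplification.

In this paper we prove the same conclusion under three assumptions implied by theirs. Our main observation is that a Bellman inequality is needed only for the problem \emph{without} the fee. There it has a bounded solution and gives a feedback rule $f$. Let the investor apply $f$ to the current portfolio when wealth is at least $M$, and do nothing otherwise. The inequality holds in every state, so an idle period costs a bounded amount of expected log-wealth, and a period of trading with wealth $x$ costs $O(1/x)$. Wealth tends to infinity by the law of large numbers, so these losses vanish on average. The Bellman inequality itself follows directly from undiscounted value iteration.

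Several ingredients come from earlier work. The idea of suspending trade at low wealth is due to Palczewski and Stettner \cite[Subsection 4.3, Corollary 5.2(iii)]{PS}. Their threshold strategy returns to the \emph{trajectory} of a reference portfolio and is therefore not Markovian. Using the \emph{feedback rule} instead is what makes the rest of their construction unnecessary. Our span estimate is a finite horizon version of \cite[Lemma 4.6]{PS}. The formula for the cost of rebalancing is, in the absence of a fee, that of Jelito and Stettner \cite[Lemma 3.1]{JS}. Equicontinuity of value functions is obtained as in Pitera and Stettner \cite[Lemma 3.4]{PiS}. The passage from iterates of bounded span to a Bellman inequality adapts a finite-dimensional argument of nonlinear Perron--Frobenius theory, see Gaubert and Gunawardena \cite[Lemma 3, Theorem 9]{GG}. All these steps are proved below, and only textbook theorems are used without proof.

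Section \ref{sec:pre} describes the model. Section \ref{sec:ass} states the assumptions and a law of large numbers. Section \ref{sec:fin} derives the Bellman inequality for proportional costs. The main theorem is proved in Section \ref{sec:main}, and Section \ref{sec:ext} carries it over to other cost structures.

\section{Preliminaries}\label{sec:pre}

We use the model of \cite{PS}, written in terms of proportions. The factor process $(Z(t))_{t\ge0}$ is a Markov chain on a Polish space $E$ with transition kernel $P$. The noise $(\xi(t))_{t\ge1}$ is an i.i.d.\ sequence, independent of $(Z(t))$, with law $\nu$ on a Polish space $E^\xi$. For a Borel function $\zeta:E\times E^\xi\to(0,\infty)^d$ the prices satisfy
\[
S^i(t+1)=S^i(t)\,\zeta^i(t+1),\qquad \zeta(t):=\zeta\big(Z(t),\xi(t)\big),\qquad S^i(0)>0 .
\]
We write $\prob^z$, $\ee^z$ when $Z(0)=z$, and $(\ef_t)$ for the filtration generated by $(S(t),Z(t))$. Given $\ef_t$, the pair $(Z(t+1),\xi(t+1))$ has law $P(Z(t),\cdot)\otimes\nu$.

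A portfolio is described by its wealth and by its vector of proportions, which lies in the simplex $\es=\{\pi\in[0,1]^d:\sum_i\pi^i=1\}$. Changing the amounts of money held in the assets by $y\in\er^d$ costs $c(y)+C$, where
\[
c(y)=\sum_{i=1}^d\big(c_i^1(y^i)^++c_i^2(y^i)^-\big),\qquad c_i^1,c_i^2\in[0,1),\quad C\ge0 .
\]
A transaction that changes proportions from $\pi_-$ to $\pi$ and wealth from $x_->0$ to $\delta x_-$ is therefore self-financing when
\begin{equation}\label{eq:sf}
\delta+c(\delta\pi-\pi_-)+C/x_-=1 .
\end{equation}
Let $e(\pi_-,\pi,x_-)$ be the solution $\delta\in(0,1]$ of \eqref{eq:sf}, or $0$ if there is none. Let $\tilde e(\pi_-,\pi)$ be the same quantity for $C=0$. Put
\[
\bar c=\max_i\max(c_i^1,c_i^2),\qquad \gamma=\ln\frac{1+\bar c}{1-\bar c},\qquad \bar C=\frac{C}{1-\bar c}.
\]

\begin{lemma}\label{lem:cost}
The functions $e$ and $\tilde e$ are well defined and continuous, $\tilde e(\pi,\pi)=1$, $-\gamma\le\ln\tilde e\le0$, and
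\begin{equation}\label{eq:cost}
(1-\bar C/x_-)\,\tilde e(\pi_-,\pi)\le e(\pi_-,\pi,x_-)\le\tilde e(\pi_-,\pi).
\end{equation}
\end{lemma}

\begin{proof}
We have $c(y)=\max_{a\in A}a\cdot y$ for the finite set $A=\prod_i\{c_i^1,-c_i^2\}$, and $|a\cdot\pi|\le\bar c<1$ for $a\in A$, $\pi\in\es$. So the left-hand side of \eqref{eq:sf} is a maximum of strictly increasing affine functions of $\delta$, and \eqref{eq:sf} has exactly one real root. This root is at most $1$, since costs are non-negative. Solving for it gives
\[
e(\pi_-,\pi,x_-)=\Big(\min_{a\in A}\frac{1+a\cdot\pi_--C/x_-}{1+a\cdot\pi}\Big)^+,\qquad
\tilde e(\pi_-,\pi)=\min_{a\in A}\frac{1+a\cdot\pi_-}{1+a\cdot\pi}.
\]
The assertions follow from these formulas and from $C\le\bar C(1+a\cdot\pi_-)$.
\end{proof}

An admissible strategy is a sequence $\Pi=((\pi_k,\tau_k))_{k\ge1}$ of stopping times $\tau_k\ge0$, strictly increasing while finite, and $\ef_{\tau_k}$-measurable random variables $\pi_k\in\es$. The set of such strategies is denoted by $\ga^z$. Proportions and wealth before trading start from $\pi_-(0)=\pi_-$, $X_-(0)=x_->0$. Their values after trading are
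\[
\big(\pi(t),X(t)\big)=
\begin{cases}
\big(\pi_k,\ X_-(t)\,e(\pi_-(t),\pi_k,X_-(t))\big)&\text{if }t=\tau_k\text{ for some }k,\\
\big(\pi_-(t),\ X_-(t)\big)&\text{otherwise.}
\end{cases}
\]
With the notation $\pi\diamond\zeta=(\pi^1\zeta^1,\dots,\pi^d\zeta^d)/(\pi\cdot\zeta)$, the next period begins with
\[
\pi_-(t+1)=\pi(t)\diamond\zeta(t+1),\qquad X_-(t+1)=X(t)\,\big(\pi(t)\cdot\zeta(t+1)\big).
\]
As in \cite{PS}, an unaffordable transaction leaves the investor with zero wealth forever. We write $J^{\pi_-,x_-,z}(\Pi)$ for the functional \eqref{eq:J} with initial state $(\pi_-,x_-,z)$.

\section{Assumptions and ergodic properties of the price process}\label{sec:ass}

The first two assumptions concern the market alone.
\begin{description}
\item[(B1)] $H:=\sup_{z\in E}\ee^z\max_i|\ln\zeta^i(1)|<\infty$.
\item[(B2)] There are $n\ge1$ and $\kappa\in(0,1)$ such that $P^n(z,B)-P^n(z',B)\le\kappa$ for all $z,z'\in E$ and all Borel sets $B\subseteq E$.
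\end{description}
Write $\|g\|_{sp}=\sup g-\inf g$ and $\hat\zeta=\min_i\zeta^i$. The next lemma is classical.

\begin{lemma}\label{lem:erg}
Under (B1)--(B2):
\begin{itemize}
\item[i)] $\|P^jg\|_{sp}\le\kappa^{\lfloor j/n\rfloor}\|g\|_{sp}$ for bounded Borel $g$ and $j\ge0$, and $P$ has a unique invariant probability measure $\vartheta$;
\item[ii)] for every $z\in E$, $\prob^z$-almost surely,
\[
\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\ln\hat\zeta(t)=\hat p:=\int\ln\hat\zeta\;d(\vartheta\otimes\nu).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Apply (B2) to $B=\{g>r\}$ and integrate over $r\in[\inf g,\sup g]$. This gives $\|P^ng\|_{sp}\le\kappa\|g\|_{sp}$, and the estimate in (i) follows because $P$ does not increase the span. By duality, $\mu\mapsto\mu P^n$ is a strict contraction of the probability measures in total variation. Let $\vartheta$ be its unique fixed point. Then $\vartheta P$ is also a fixed point, so $\vartheta P=\vartheta$.

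Denote the lower limit in (ii) by $G$, fix $r\in\er$, and put $\phi(z)=\prob^z(G\le r)$. Since $G$ is invariant under time shifts, $\prob^z(G\le r\mid\ef_t)=\phi(Z(t))$. Hence $\phi=P^n\phi$, and $\phi$ is constant by (i). Letting $t\to\infty$, L\'evy's zero--one law shows that this constant is $0$ or $1$. So $G$ is almost surely equal to a constant that does not depend on $z$. If $Z(0)$ has law $\vartheta$, the sequence $(\ln\hat\zeta(t))$ is stationary and, by (B1), integrable. Birkhoff's ergodic theorem then gives $\ee G=\hat p$, which identifies the constant.
\end{proof}

The third assumption says that prices grow faster than proportional costs can consume wealth.
\begin{description}
\item[(B3)] $\gamma<\hat p$.
\end{description}

Two remarks relate these conditions to those of \cite{PS}.

(1) The assumptions of \cite[Theorem 5.1]{PS} are as follows: (A1) $(S(t),Z(t))$ is Feller; (A2) $h(\pi,z)=\ee^z\ln(\pi\cdot\zeta(1))$ is bounded and continuous; (A3), which is (B2); (A4) a Lyapunov condition of Donsker--Varadhan type; (A5) each $\zeta^i$ is continuous and bounded away from $0$; (A6) $-\ln\big(1-\frac{2\bar c}{1-\bar c}\big)<\hat p$.

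They imply (B1)--(B3). Indeed, (A5) gives $b\ge0$ with $\ln\zeta^i\ge-b$, so $|\ln\zeta^i|\le\ln\zeta^i+2b$. Now (A2), applied at the vertices of $\es$, yields (B1). Moreover, (A6) implies (B3) because $\gamma=-\ln\big(1-\frac{2\bar c}{1+\bar c}\big)$. We use neither (A1) nor (A4), nor any continuity in $z$ or $\xi$.

(2) Condition (B1) holds for conditionally lognormal returns with bounded drifts and volatilities. Such returns violate (A5) unless the volatilities vanish.

\section{Finite horizon functionals and estimates}\label{sec:fin}

In this section we assume only (B1)--(B2), and the fee $C$ plays no role. We need the following standard fact \cite[Lemma 4.51, Theorem 18.19]{AB}.
\begin{description}
\item[(MS)] If $\mathcal Y$ is a measurable space and $g:\mathcal Y\times\es\to\er$ is measurable in the first variable and continuous in the second, then $g$ is jointly measurable, and there is a measurable $f:\mathcal Y\to\es$ such that $g(y,f(y))=\max_{\pi\in\es}g(y,\pi)$ for all $y$.
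\end{description}

Let $\be$ be the set of bounded functions on $\es\times E$ that are continuous in $\pi$ and Borel in $z$. For $u\in\be$ define
\begin{align*}
Qu(\pi,z)&=\ee^z\big\{\ln(\pi\cdot\zeta(1))+u\big(\pi\diamond\zeta(1),Z(1)\big)\big\},\\
\te u(\pi_-,z)&=\max_{\pi\in\es}\big\{\ln\tilde e(\pi_-,\pi)+Qu(\pi,z)\big\}.
\end{align*}
Since $|\ln(\pi\cdot\zeta)|\le\max_i|\ln\zeta^i|$, (B1) and dominated convergence give $Qu\in\be$. The variable $\pi_-$ enters $\te u$ only through $\tilde e$, so
\begin{equation}\label{eq:mod}
|\te u(\pi_-,z)-\te u(\pi_-',z)|\le\max_{\pi\in\es}\big|\ln\tilde e(\pi_-,\pi)-\ln\tilde e(\pi_-',\pi)\big|\le\gamma .
\end{equation}
As $\ln\tilde e$ is uniformly continuous, all the functions $\te u(\cdot,z)$ have a common modulus of continuity. Together with (MS), this shows that $\te$ maps $\be$ into itself. Clearly $\te$ is monotone, and $\te(u+r)=\te u+r$ for $r\in\er$.

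Put $v_0=0$ and $v_{k+1}=\te v_k$. This is the value iteration for the problem with proportional costs.

\begin{lemma}\label{lem:lin}
There are constants $\lambda$ and $K$ such that $|v_k-k\lambda|\le K$ for all $k\ge0$.
\end{lemma}

\begin{proof}
Fix $\pi^*\in\es$ and put $m_k(z)=v_k(\pi^*,z)$. By \eqref{eq:mod} we have $|v_k-m_k|\le\gamma$, whence $|Qv_k-Pm_k|\le H+\gamma$. Therefore $r_k=m_{k+1}-Pm_k$ satisfies $|r_k|\le H+2\gamma$. Since $m_k=\sum_{j=0}^{k-1}P^jr_{k-1-j}$, Lemma \ref{lem:erg}(i) yields
\[
\|v_k\|_{sp}\le2\gamma+\|m_k\|_{sp}\le2\gamma+\frac{2n(H+2\gamma)}{1-\kappa}=:K .
\]
Let $a_k=\inf v_k$ and $b_k=\sup v_k$. Applying $\te^j$ to $a_k\le v_k\le b_k$ gives $v_j+a_k\le v_{j+k}\le v_j+b_k$ for all $j,k\ge0$. By iteration, $ja_k\le v_{jk}\le kb_j$, so $a_k/k\le b_j/j$ for all $j,k\ge1$. Thus $\lambda=\sup_{k\ge1}a_k/k$ satisfies $a_k\le k\lambda\le b_k$ for every $k$. The claim follows from $b_k-a_k\le K$.
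\end{proof}

\begin{lemma}\label{lem:bell}
There are $w\in\be$ with $|w|\le K$ and a Borel function $f:\es\times E\to\es$ such that
\begin{equation}\label{eq:bell}
w(\pi_-,z)+\lambda\le\ln\tilde e\big(\pi_-,f(\pi_-,z)\big)+Qw\big(f(\pi_-,z),z\big),\qquad \pi_-\in\es,\ z\in E .
\end{equation}
\end{lemma}

\begin{proof}
The functions $w_k=\sup_{j\ge k}(v_j-j\lambda)$ decrease to a limit $w$. Both $w_k$ and $w$ are Borel, are bounded by $K$, and inherit the modulus of continuity in \eqref{eq:mod}. So they belong to $\be$. For $j\ge k$, monotonicity gives $\te w_k\ge v_{j+1}-j\lambda$. Hence
\[
\te w_k\ge w_{k+1}+\lambda .
\]
For fixed $z$, the continuous functions $Qw_k(\cdot,z)$ decrease to the continuous function $Qw(\cdot,z)$ by bounded convergence. By Dini's theorem they converge uniformly on $\es$. Thus $\te w_k\to\te w$ pointwise, and $\te w\ge w+\lambda$. Take for $f$ a Borel maximizer in the definition of $\te w$, which exists by (MS).
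\end{proof}

\section{Growth optimal portfolios}\label{sec:main}

We now return to an arbitrary fee $C\ge0$. By Remark (1) of Section \ref{sec:ass}, the following result contains \cite[Theorem 5.1]{PS}.

\begin{theorem}\label{thm:main}
Assume (B1)--(B3). There are a constant $\lambda$, a Borel set $I\subseteq\es\times(0,\infty)\times E$ and a Borel function $p:\es\times(0,\infty)\times E\to\es$ such that, for every initial state $(\pi_-,x_-,z)$,
\[
\lambda=J^{\pi_-,x_-,z}(\Pi^*)=\sup_{\Pi\in\ga^z}J^{\pi_-,x_-,z}(\Pi).
\]
Here $\Pi^*=((\pi_k^*,\tau_k^*))_{k\ge1}$ trades at the successive times $\tau_1^*<\tau_2^*<\dots$ in $\{0,1,\dots\}$ at which $(\pi_-(t),X_-(t),Z(t))\in I$, and $\pi_k^*=p\big(\pi_-(\tau_k^*),X_-(\tau_k^*),Z(\tau_k^*)\big)$.

Specifically, with $\lambda$ and $f$ from Section \ref{sec:fin}, one can take
\[
I=\es\times[M,\infty)\times E,\qquad p(\pi_-,x_-,z)=f(\pi_-,z),\qquad\text{for any }M>\frac{\bar C}{1-\exp(\gamma-\hat p)} .
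\]
\end{theorem}

The fee thus affects the strategy only through the threshold $M$. We also recover parts (i) and (ii) of \cite[Corollary 5.2]{PS}.

\begin{corollary}\label{cor:prop}\leavevmode
\begin{itemize}
\item[i)] Under (B1)--(B2), the optimal value for $C=0$ is the same constant $\lambda$. It is attained by rebalancing to $f(\pi_-(t),Z(t))$ at every time $t$.
\item[ii)] Under (B1)--(B3), the strategy $\Pi^*$ constructed for a fee $C>0$ is also optimal when the fee is not charged.
\end{itemize}
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $Y(t)=(\pi_-(t),Z(t))$. For every strategy $\pi(t)$ is $\ef_t$-measurable, so for $u\in\be$
\begin{equation}\label{eq:step}
\ee^z\big\{\ln(\pi(t)\cdot\zeta(t+1))+u(Y(t+1))\,\big|\,\ef_t\big\}=Qu(\pi(t),Z(t)).
\end{equation}

\emph{Step 1: no strategy exceeds $\lambda$.} For $\Pi\in\ga^z$ consider the integrable random variables
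\[
R(t)=\ln\tilde e(\pi_-(t),\pi(t))+\ln(\pi(t)\cdot\zeta(t+1)).
\]
Since $e\le\tilde e$ and $\tilde e(\pi,\pi)=1$,
\begin{equation}\label{eq:dom}
\ln X_-(T)\le\ln x_-+\sum_{t=0}^{T-1}R(t).
\end{equation}
By \eqref{eq:step} and the definition of $\te$, we have $\ee^z\{R(t)+v_{T-t-1}(Y(t+1))\}\le\ee^zv_{T-t}(Y(t))$ for $t<T$. Summing over $t$ and using Lemma \ref{lem:lin}, we obtain
\[
\ee^z\ln X_-(T)\le\ln x_-+v_T(\pi_-,z)\le\ln x_-+T\lambda+K .
\]
Hence $J^{\pi_-,x_-,z}(\Pi)\le\lambda$.

\emph{Step 2: the wealth of $\Pi^*$ tends to infinity.} Note that $M>\bar C$, and define
\[
\ell(x)=\begin{cases}-\ln(1-\bar C/x),&x\ge M,\\ |\lambda|+H+2K,&0<x<M.\end{cases}
\]
This function is bounded and tends to $0$ as $x\to\infty$. The choice of $M$ gives $\gamma+\ell(M)<\hat p$. By Lemma \ref{lem:cost}, each transaction of $\Pi^*$ is affordable and lowers the log-wealth by an amount between $0$ and $\gamma+\ell(M)$. So $\ln X_-(T)$ is integrable, and
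\[
\ln X_-(T)\ge\ln x_--T\big(\gamma+\ell(M)\big)+\sum_{t=1}^T\ln\hat\zeta(t).
\]
By Lemma \ref{lem:erg}(ii), $X_-(T)\to\infty$ almost surely. Bounded convergence yields $\ee^z\ell(X_-(T))\to0$.

\emph{Step 3: $\Pi^*$ attains $\lambda$.} Put $W(t)=\ln X_-(t)+w(Y(t))$. Then
\begin{equation}\label{eq:drift}
\begin{aligned}
\ee^z\{W(t+1)\mid\ef_t\}-W(t)&=\ln\frac{X(t)}{X_-(t)}+Qw(\pi(t),Z(t))-w(Y(t))\\
&\ge\lambda-\ell(X_-(t)).
\end{aligned}
\end{equation}
The equality is \eqref{eq:step}. If $X_-(t)\ge M$, then $\pi(t)=f(Y(t))$, and the inequality follows from \eqref{eq:cost} and \eqref{eq:bell}. If $X_-(t)<M$, then $X(t)=X_-(t)$, and it follows from $Qw\ge-H-K$ and $w\le K$. Taking expectations in \eqref{eq:drift} and summing, we get
\[
\ee^z\ln X_-(T)\ge\ln x_-+T\lambda-2K-\sum_{t=0}^{T-1}\ee^z\ell(X_-(t)).
\]
The last sum is $o(T)$ by Step 2. Hence $J^{\pi_-,x_-,z}(\Pi^*)\ge\lambda$.
\end{proof}

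\begin{proof}[Proof of Corollary \ref{cor:prop}]
The objects $\lambda$, $w$ and $f$ do not depend on $C$, and Step 1 does not use (B3). If $C=0$ and $f$ is applied at every time, then \eqref{eq:drift} holds with $\ell\equiv0$. This proves (i). When no fee is charged, the log-wealth of $\Pi^*$ equals the right-hand side of \eqref{eq:dom}. Its growth rate is therefore at least $\lambda$, which proves (ii).
\end{proof}

\section{Extensions}\label{sec:ext}

The proof of Theorem \ref{thm:main} uses two properties of $e$: it is Borel, and it satisfies \eqref{eq:cost}. Under (B1)--(B3), the theorem therefore holds with the same $\lambda$, $I$ and $p$ whenever a transaction multiplies wealth by a non-negative Borel function $e(\pi_-,\pi,x_-)$ satisfying \eqref{eq:cost}.

An example is the second cost structure of \cite{PS}, the commission with a minimum charge, $\max(C,c(y))$. Its self-financing equation is
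\[
\max\big(\delta+C/x_-,\ \delta+c(\delta\pi-\pi_-)\big)=1,
\]
so $e=\big(\min(1-C/x_-,\tilde e)\big)^+$. This function satisfies \eqref{eq:cost}, because $C\le\bar C$ and $0<\tilde e\le1$.

\end{document}
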